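# The cost of estimating the growth parameter, and what FISTA restart measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restart scheme of Aujol, Dossal, Labarrière and Rondepierre computes decreasing upper estimates of the quadratic growth parameter $\mu$ of a convex function. We ask whether these estimates, or any others, can be accurate. For a composite convex function with a minimizer, we show that their limit equals, up to a constant factor, the growth parameter of the restart points alone, both being truncated at the Lipschitz constant $L$.

We then consider smooth convex functions on $\mathbb R^N$ with $\mu\geqslant\kappa L$, for which one minimizer is supplied. We bound the number of first-order queries that a randomized method needs to estimate, within a factor $1<A<1/\kappa$, the growth at a prescribed distance $\delta$ from the solution set. If the minimizer is unique, this number is $\big(\frac{1-\kappa}{1-1/A}\big)^{(N-1)/2}$, up to a factor $\mathcal O\big(N/\sqrt{\kappa(A-1)}\big)$. If the minimizers may fill a ball of radius $\rho\geqslant\delta$, it is $(\rho/\delta)^{(N-1)/2}$, up to a logarithm and to factors depending on $N$ and $A$.

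Finally, for a finite-valued function with quadratic growth and a unique minimizer, the unmodified restart scheme, started at random on a suitable sphere around the minimizer, achieves a factor $\mathcal O(N\log N)$ with probability at least $1/3$. For $\kappa\leqslant 1/N$, no method with $N^{\mathcal O(1)}$ queries achieves $o(N/\log N)$.

**Key-words** FISTA, restart, growth parameter, oracle complexity, lower bounds, random initialization.

## 1 Introduction

This article studies how accurately the growth parameter of a convex function can be estimated from first-order information.

Let $F=f+h$ be convex on $\mathbb R^N$, where $\nabla f$ is $L$-Lipschitz and the proximal operator of $h$ is available. Let $X^*$ be its set of minimizers and $F^*$ its minimal value. The growth parameter is the largest $\mu$ such that

$$\forall x\in\mathbb R^N,\qquad \frac\mu2\,d(x,X^*)^2\leqslant F(x)-F^*. \tag{1}$$

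Aujol, Dossal, Labarrière and Rondepierre [3] restart FISTA [5] so that the error decays like $e^{-\frac1{12}\sqrt{\mu/L}\,k}$, without knowing $\mu$. Their scheme is driven by estimates $\tilde\mu_j\geqslant\mu$, computed from the values of $F$ at the restart points. Its convergence proof never requires $\tilde\mu_j$ to be close to $\mu$. This raises two questions. What does $\tilde\mu_j$ converge to? Could another procedure estimate $\mu$ better?

The first answer is that the scheme measures the growth of $F$ along its own sequence of restart points. After truncation at $L$, it does so within a constant factor (Theorem 1).

The second answer is that an accurate estimate is exponentially more expensive than minimization. Consider smooth functions with $\mu\geqslant\kappa L$ and a unique, known minimizer. Up to a polynomial factor, estimating the growth at a given scale within a factor $A<1/\kappa$ takes

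$$\left(\frac{1-\kappa}{1-1/A}\right)^{\frac{N-1}{2}} \tag{2}$$

queries (Theorem 2). Uniqueness of the minimizer plays no role in the rate of [3], but it matters here. Without it, the cost becomes polynomial in the inverse of the scale, with exponent $(N-1)/2$, however crude the nontrivial estimate requested (Theorem 3).

These limits show the estimate of [3] in a favourable light. For finite-valued functions with a unique minimizer, a random start around the minimizer gives a factor $\mathcal O(N\log N)$ with constant probability (Theorem 4). When $\kappa\leqslant1/N$, this is within $\mathcal O(\log^2N)$ of what any method can guarantee with $N^{\mathcal O(1)}$ queries.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results and describes the constructions. All proofs are in Section 4.

## 2 State of the art

### 2.1 Framework

Throughout, $N\geqslant2$ and $\log$ is the natural logarithm.

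**Definition 1.** *The function $F=f+h$ satisfies $\mathcal H_L$ if $f$ is convex with an $L$-Lipschitz gradient, $h$ is convex, proper and lower semicontinuous, and $X^*\neq\emptyset$. We write $\Delta(x)=F(x)-F^*$ and*

$$\gamma(x)=\frac{2\Delta(x)}{d(x,X^*)^2},\qquad \mu=\inf_x\gamma(x),\qquad \mu_\delta=\inf_{d(x,X^*)=\delta}\gamma(x),$$

*with $\gamma=+\infty$ on $X^*$.*

Thus $\mu=\inf_{\delta>0}\mu_\delta$, and $\mu$ may be zero. Finitely many queries cannot inspect all scales, so we pose the estimation problem at a fixed scale $\delta$. By convexity, $\mu_{\delta'}\leqslant(\delta/\delta')\mu_\delta$ for $\delta'\leqslant\delta$. Any compact range of scales is therefore controlled by a geometric grid.

**Definition 2.** *For $0<\kappa<1$ and $\rho\geqslant0$, the class $\mathcal C(\kappa,\rho)$ consists of the convex functions $F:\mathbb R^N\to\mathbb R$ with an $L$-Lipschitz gradient such that $\mu\geqslant\kappa L$, $F(0)=F^*=0$, and $X^*$ lies in the closed ball $B(0,\rho)$.*

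A minimizer is thus given for free, and only the estimation is charged. The case $\rho=0$ is that of a unique minimizer.

**Definition 3.** *An $A$-estimator is a randomized algorithm which knows $N,L,\kappa,\rho,\delta$ and $A$, and queries $(F(x),\nabla F(x))$ at points of its choice. For every $F\in\mathcal C(\kappa,\rho)$ it must return, with probability at least $2/3$, a number $\hat\mu$ such that*

$$\mu\leqslant\hat\mu\leqslant A\mu_\delta .$$

*We denote by $T(A,\rho)$ the smallest worst-case number of queries of an $A$-estimator.*

If $A\geqslant1/\kappa$, the answer $\hat\mu=L$ needs no query. The range of interest is $1<A<1/\kappa$.

We now recall the scheme of [3]. Let $y^+=\operatorname{prox}_{h/L}(y-\nabla f(y)/L)$. The point $\mathrm{FISTA}(z,n)$ is the iterate $x_n$ of

$$x_0=y_0=z^+,\qquad x_k=y_{k-1}^+,\qquad y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1}).$$

Fix $C>4$ and $r_0\in\operatorname{dom}F$. Set $n_0=n_1=\lfloor2C\rfloor$ and $r_{j+1}=\mathrm{FISTA}(r_j,n_j)$. For $j\geqslant2$, set

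$$\tilde\mu_j=\min_{1\leqslant i<j}\frac{4L}{(n_{i-1}+1)^2}\,\frac{F(r_{i-1})-F(r_j)}{F(r_i)-F(r_j)},\qquad
n_j=\begin{cases}2n_{j-1}&\text{if }n_{j-1}\leqslant C\sqrt{L/\tilde\mu_j},\\ n_{j-1}&\text{otherwise.}\end{cases} \tag{3}$$

We run the scheme without its exit test, and read a quotient with zero denominator as $+\infty$. We write $\bar\mu_j=\min(\tilde\mu_j,L)$ and $D_j=F(r_j)-F(r_{j+1})$.

Finally, let $\sigma_N(c)$ be the probability that a uniform random unit vector $e$ satisfies $\langle e,v\rangle\geqslant c$, for a fixed unit vector $v$. We use the standard bounds

$$\frac{\sin^{N-1}\theta}{\sqrt{2\pi N}}\leqslant\sigma_N(\cos\theta)\leqslant\frac12\sin^{N-1}\theta,\qquad 0<\theta\leqslant\frac\pi2. \tag{4}$$

They hold because $\sigma_N(\cos\theta)/\sin^{N-1}\theta$ increases from $V_{N-1}/(NV_N)$ to $1/2$, where $V_N$ is the volume of the unit ball.

### 2.2 Literature review

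Estimates of $\mu$ are used to tune accelerated methods by Nesterov [17], by Fercoq and Qu [12], and in [2, 3]. The restart rule of Alamo et al. [1] also relies on ratios of function values. More recently, Kuruzov et al. [15] keep a working curvature above a fixed fraction of $\mu$. These analyses need the estimate not to be too small. Cavalcanti et al. [10] also prove that their estimate approaches the strong convexity constant, but only locally and under additional assumptions. We know of no earlier lower bound for estimating $\mu$ on this class.

Deducing an error bound from the length of a trajectory is a classical idea, see Bolte et al. [6]. Necoara et al. [16] deduce (1) from linear convergence of the gradient method. Finite length of a restart trajectory under (1) is proved in [2]. Theorem 1 bounds this length in terms of the computed estimate, without assuming (1).

For positive definite quadratics, the Lanczos method with a random start estimates $\mu$ within a constant factor in $\mathcal O(\kappa^{-1/2}\log N)$ steps, by the bounds of Kuczyński and Woźniakowski [14].

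The closest work comes from convex geometry. If $F$ is even and homogeneous of degree two, then $\sqrt{2/\mu}$ is the circumradius of $\{F\leqslant1\}$. Building on Bárány and Füredi [4], Brieden et al. [7] show that the best approximation factor for the circumradius in oracle-polynomial time has order $\sqrt{N/\log N}$, even with randomization. The order $N/\log N$ below is the counterpart of their result. The ideas of hiding a spike in a spherical cap and of probing many directions come from this literature. Theorem 2 covers non-homogeneous functions and gives the exact exponential rate as a function of both the accuracy and the conditioning.

The exponent $(N-1)/2$ of Theorem 3 is that of polytopal approximation, due to Dudley [11] and to Bronshtein and Ivanov [8]. We borrow their device of looking at a convex body from a larger sphere.

| Task | Reference | Queries |
|---|---|---|
| Minimize to relative accuracy $\varepsilon$ | [3] | $\mathcal O(\kappa^{-1/2}\log\frac1{\kappa\varepsilon})$ |
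| Constant-factor estimate, positive definite quadratics | [14] | $\mathcal O(\kappa^{-1/2}\log N)$ |
| Factor $A$ on $\mathcal C(\kappa,0)$ | Theorem 2 | (2), up to a polynomial factor |
| Factor $A$ on $\mathcal C(\kappa,\rho)$, $\rho\geqslant\delta$, fixed $N$ and $A$ | Theorem 3 | $(\rho/\delta)^{(N-1)/2}$, up to a logarithm |
| Factor $\mathcal O(N\log N)$ on $\mathcal C(\kappa,0)$, by restart | Theorem 4 | $\mathcal O(\kappa^{-1/2}\log\frac N\kappa)$ |

Table 1: Cost of minimization and of estimation when $\mu\geqslant\kappa L$.

## 3 Contributions

### 3.1 What can be estimated

The sequence $(\bar\mu_j)$ is non-increasing. We denote its limit by $\bar\mu_\infty$.

**Theorem 1.** *Let $F$ satisfy $\mathcal H_L$, and let $\mu_{\rm tr}=\inf_{j\geqslant0}\gamma(r_j)$ be the growth parameter of the restart points of (3). Then*

$$\min(\mu_{\rm tr},L)\leqslant\bar\mu_\infty\leqslant18C^2\mu_{\rm tr}.$$

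No growth condition is assumed. Since $\mu\leqslant\mu_{\rm tr}\leqslant\gamma(r_0)$, taking the infimum over starting points gives the following.

**Corollary 1.** *Under $\mathcal H_L$, we have $\min(\mu,L)\leqslant\inf_{r_0\in\operatorname{dom}F}\bar\mu_\infty\leqslant18C^2\mu$.*

So some starting point reveals $\mu$. The next two theorems show that such a point is hard to find, and that no other use of the oracle avoids the difficulty.

**Theorem 2.** *Let $1<A<1/\kappa$, $\delta>0$ and $\lambda=\dfrac{1-\kappa}{1-1/A}$. Then*

$$\frac23\,\lambda^{\frac{N-1}2}\leqslant T(A,0)\leqslant\frac{36N}{\sqrt{\kappa(A-1)}}\,\lambda^{\frac{N-1}2}.$$

For instance, with $N=1000$ and $\kappa=10^{-4}$, a factor $2$ requires more than $10^{150}$ queries.

Since $\log\lambda\geqslant1/A-\kappa$, every $A$-estimator making at most $T\geqslant1$ queries satisfies

$$\frac1A\leqslant\kappa+\frac{2\log(3T/2)}{N-1}. \tag{5}$$

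If $\kappa\leqslant1/N$ and $T=N^{\mathcal O(1)}$, this forces $A=\Omega(N/\log N)$. Conversely, for $N\geqslant3$ and $\kappa\leqslant1/N$, the factor $A=N/\log N$ is reached with $36N^2\kappa^{-1/2}$ queries.

**Theorem 3.** *Let $1<A<1/\kappa$, $\rho\geqslant\delta>0$ and $\Lambda=\dfrac{\rho}{\delta(1-1/A)}$. There is an absolute constant $K$ such that*

$$\frac23\Big(\frac\Lambda2\Big)^{\frac{N-1}2}\leqslant T(A,\rho)\leqslant KN^{3/2}\,(75\Lambda)^{\frac{N-1}2}\log\frac{2\Lambda}\kappa .$$

Even in the plane, any improvement on the trivial factor $1/\kappa$ costs $\Omega(\sqrt{\rho/\delta})$ queries. With a unique minimizer, the bounds do not depend on $\delta$ at all.

**Remark 1.** The lower bounds are proved on functions with $\mu_\delta=\mu$. They therefore also apply to the estimation of $\mu$ itself.

We now return to the scheme (3), with a random start.

**Theorem 4.** *Let $e$ be a uniform random unit vector and $\delta>0$.*

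*(i) Let $F$ satisfy $\mathcal H_L$ and be finite on $\mathbb R^N$, with a unique minimizer $x^*$ and $\mu>0$. Let $\kappa=\min(\mu/L,1)$, $c\in(0,1)$ and $r_0=x^*+\frac{c\delta}2e$. With probability at least $\sigma_N(c)$, the inequalities*

$$\min(\mu,L)\leqslant\bar\mu_j\leqslant16C^2\,\frac{5+\log(1/c)}{c^2}\,\mu_\delta$$

*hold at every restart after the first $\mathcal O\big(C\kappa^{-1/2}\log\frac2{c\kappa}\big)$ iterations of FISTA.*

*(ii) Let $1<A\leqslant1/(2\kappa)$. There is $F\in\mathcal C(\kappa,0)$ with $\mu=\mu_\delta=\kappa L$ and the following property. For any $s>0$, the scheme started at $r_0=se$ satisfies $\bar\mu_\infty\geqslant A\mu$ with probability at least $1-\exp\big(-\frac{N-1}{4A}\big)$.*

For $c=1/(4\sqrt N)$ we have $\sigma_N(c)\geqslant1/3$. For fixed $C$, one random start thus gives a factor $\mathcal O(N\log N)$. Three independent starts give success probability above $2/3$. By (ii), this factor cannot be replaced by $o(N)$ for small $\kappa$.

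We do not know whether the logarithm in Theorem 4 is necessary. We also leave open the exact base of the exponential in Theorem 3.

### 3.2 Structure of the estimators and of the hard functions

Both estimators minimize $F$ over a random convex set that is known to stay away from $X^*$.

For a unique minimizer this set is a half-space. Put

$$\eta=\frac{A-1}N,\qquad A'=\frac A{1+\eta},$$

define $\theta\in(0,\pi/2)$ by $\cos^2\theta+\kappa\sin^2\theta=1/A'$, and let $t=\delta/(A'\cos\theta)$.

**Algorithm 1: Random half-spaces**

- Repeat $\lceil2\sqrt{2\pi N}/\sin^{N-1}\theta\rceil$ times:
  1. Draw a uniform unit vector $e$.
  2. Compute $z=\mathrm{FISTA}(0,n)$ for the minimization of $F$ on $\{x:\langle e,x\rangle\geqslant t\}$, with $n+1=\lceil2/\sqrt{\kappa\eta}\rceil$.
  3. Record $2F(z)/\|z\|^2$.
- Return the smallest recorded value.

For a large solution set, the half-space is replaced by a ball. Put $\varepsilon=(1-1/A)/3$.

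**Algorithm 2: Random balls**

- Repeat $\lceil2\sqrt{2\pi N}(75\Lambda)^{(N-1)/2}\rceil$ times:
  1. Draw $\xi$ uniformly on the sphere of centre $0$ and radius $4\rho$.
  2. Compute $b$ such that $d(\xi,X^*)-\varepsilon\delta/2\leqslant b\leqslant d(\xi,X^*)$.
  3. Find $z$ minimizing $F$ on $B(\xi,\,b-(1-\varepsilon)\delta)$ within $\varepsilon\kappa L\delta^2/2$.
  4. Record $2F(z)/((1-\varepsilon)\delta)^2$.
- Return the smallest recorded value.

All the lower bounds come from one family. We lower a radial function near a single point, while preserving convexity and smoothness.

**Proposition 1.** *Let $\kappa<a\leqslant1$, $G(x)=\frac{aL}2d(x,B(0,\rho))^2$ and*

$$c(a)=\frac{\rho+\delta\sqrt{(1-\kappa)(\kappa/a-\kappa)}}{\rho+(1-\kappa)\delta}.$$

*For each unit vector $v$ there is $F_v\in\mathcal C(\kappa,\rho)$ with $\mu=\mu_\delta=\kappa L$, such that $F_v$ and $G$ have the same value and gradient at every $x$ satisfying $\langle x,v\rangle\leqslant c(a)\|x\|$.*

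The analysis of the restart scheme uses two lemmas.

**Lemma 1.** *Let $F$ satisfy $\mathcal H_L$ and let $z'=\mathrm{FISTA}(z,n)$, $n\geqslant1$. Then:*

*(i) $\Delta(z')\leqslant\frac{2L}{(n+1)^2}d(z,X^*)^2$ and $F(z')\leqslant F(z^+)\leqslant F(z)-\frac L2\|z-z^+\|^2$;*

*(ii) if $n\geqslant4$, then $\|z'-z\|^2\leqslant\frac{n^2}L\,(F(z)-F(z'))$;*

*(iii) if $n\geqslant4$, then $\|z'-u\|^2\leqslant\|z-u\|^2+\frac{n^2}L\Delta(u)$ for every $u$.*

The next lemma collects facts shown in [3] under (1). We will check that they do not need this assumption.

**Lemma 2.** *Let $F$ satisfy $\mathcal H_L$. Then, for $j\geqslant2$ and $l\geqslant1$:*

*(i) $\tilde\mu_{j+1}\leqslant\tilde\mu_j$ and $\tilde\mu_j\geqslant\min_{i<j}\gamma(r_i)$;*

*(ii) $8\leqslant n_i\leqslant2C\sqrt{L/\bar\mu_j}$ for all $i\leqslant j$;*

*(iii) if $n_{l-1}=n_l=n_{l+1}$, then $D_l\leqslant D_{l-1}/3$.*

## 4 Proofs

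Dividing $F$ by $L$, we assume $L=1$. We use the standard inequality [5]

$$F(y^+)+\tfrac12\|y^+-u\|^2\leqslant F(u)+\tfrac12\|y-u\|^2\qquad\text{for all }y,u. \tag{6}$$

### 4.1 Sketch of proof

1. While the period is unchanged, the gains $D_l$ decrease geometrically. Together with Lemma 1(ii), this bounds the length of the trajectory in terms of $\bar\mu_j$ and gives Theorem 1.
2. A query distinguishes $F_v$ from $G$ only if its direction lies in a cap around $v$. This gives the lower bounds.
3. A random half-space or ball contains a point of poor growth whenever its direction lies in a comparable cap. This gives the upper bounds.
4. By Lemma 1(iii), a run of FISTA cannot move quickly away from a point where $F$ is small. A random start has a component towards such a point, and removing this component requires a long period. This gives Theorem 4.

Given an interval of indices, we call *stage* a maximal subinterval $\{p,\dots,q\}$ on which $n_l$ is constant. By Lemma 2(iii),

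$$D_l\leqslant D_{l-1}/3\qquad\text{for }p<l<q. \tag{7}$$

The periods of successive stages double.

### 4.2 Proof of Theorem 1

The left inequality is Lemma 2(i). For the right one, we may assume $\bar\mu_\infty>0$.

Fix $i<J$ and split $\{i,\dots,J-1\}$ into stages. Let $E=\sum_{l=p}^qD_l$ be the total gain of a stage. If $q>p$, then (7) and the Cauchy–Schwarz inequality give

$$\sum_{l=p}^q\sqrt{D_l}\leqslant\frac{\sqrt{D_p}}{1-3^{-1/2}}+\sqrt{D_q}\leqslant\sqrt{6.6\,E}.$$

The resulting bound is also true if $q=p$. By Lemma 1(ii), a stage of period $n$ contributes at most $n\sqrt{6.6\,E}$ to the length of the trajectory.

The gains of the stages sum to at most $\Delta(r_i)$. The squares of their periods sum to at most $\frac43n_{J-1}^2$. A second application of Cauchy–Schwarz, followed by Lemma 2(ii), yields

$$\sum_{l=i}^{J-1}\|r_{l+1}-r_l\|\leqslant3n_{J-1}\sqrt{\Delta(r_i)}\leqslant6C\sqrt{\Delta(r_i)/\bar\mu_\infty}. \tag{8}$$

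Hence $(r_j)$ converges to some $r_\infty$. By Lemma 1(i), $\|r_j-r_j^+\|^2\leqslant2D_j\to0$. The map $y\mapsto y^+$ is continuous, so $r_\infty$ is one of its fixed points, that is, $r_\infty\in X^*$.

Letting $J\to\infty$ in (8) gives $d(r_i,X^*)^2\leqslant36C^2\Delta(r_i)/\bar\mu_\infty$. Thus $\bar\mu_\infty\leqslant18C^2\gamma(r_i)$ for every $i$. □

### 4.3 Proof of Theorem 2

**Lower bound.** We argue for a general $\rho\geqslant0$, since the bound is used again in Section 4.4.

Take $a\in(A\kappa,1]$ and an $A$-estimator making at most $T$ queries. The function $G$ belongs to $\mathcal C(\kappa,\rho)$ and has $\mu=a$. So the event $\{\hat\mu\geqslant a\}$ has probability at least $2/3$ on $G$. On each $F_v$ it has probability at most $1/3$, because $A\mu_\delta=A\kappa<a$.

Draw $v$ uniformly, independently of the random seed of the estimator. The queries made on $G$ do not depend on $v$. With probability at least $1-T\sigma_N(c(a))$, they all satisfy $\langle x,v\rangle\leqslant c(a)\|x\|$. In that case the runs on $G$ and $F_v$ coincide, by Proposition 1.

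Therefore $T\sigma_N(c(a))\geqslant1/3$. Letting $a\downarrow A\kappa$ and using (4), we obtain

$$T(A,\rho)\geqslant\tfrac23\,\big(1-c(A\kappa)^2\big)^{-\frac{N-1}2}. \tag{9}$$

For $\rho=0$ we have $c(A\kappa)^2=\frac{1/A-\kappa}{1-\kappa}$, so $1-c(A\kappa)^2=1/\lambda$.

**Upper bound.** We analyse Algorithm 1. Note that $1<A'<A<1/\kappa$, so $\theta$ is well defined. Each recorded value equals $\gamma(z)$ and is therefore at least $\mu$.

Let $w=\delta v$, with $\|v\|=1$, minimize $F$ on the sphere of radius $\delta$. Write $m=\mu_\delta\geqslant\kappa$, so that $F(w)=m\delta^2/2$. By the Lagrange condition, $\nabla F(w)=\nu w$ for some real $\nu$. Moreover $\nu\leqslant1$, since $\nabla F(0)=0$. Smoothness gives

$$F(x)\leqslant Q(x):=\tfrac12m\delta^2+\nu\langle w,x-w\rangle+\tfrac12\|x-w\|^2 .$$

Set

$$\ell=\tfrac12m\delta^2(1+\kappa\tan^2\theta)=\tfrac12A'mt^2 .$$

The set $\{Q\leqslant\ell\}$ is a ball centred at $(1-\nu)w$. Since $m\geqslant\kappa$, it contains $w+\kappa\delta\tan\theta\,v'$ for every unit vector $v'\perp v$. Its support function in the direction $\cos\theta\,v+\sin\theta\,v'$ is therefore at least

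$$\delta\cos\theta+\kappa\delta\,\frac{\sin^2\theta}{\cos\theta}=t .$$

Because $1-\nu\geqslant0$, the support function in a unit direction $e$ is a non-decreasing function of $\langle e,v\rangle$. Consequently, whenever $\langle e,v\rangle\geqslant\cos\theta$, the half-space $\{\langle e,x\rangle\geqslant t\}$ contains a point where $F\leqslant\ell$.

In that case, a minimizer $u$ of $F$ on the half-space satisfies $F(u)\leqslant\ell$, hence $\|u\|^2\leqslant2\ell/\kappa$. Apply Lemma 1(i) to the sum of $F$ and the indicator function of the half-space. It gives

$$F(z)\leqslant\ell+\frac{4\ell}{\kappa(n+1)^2}\leqslant(1+\eta)\ell .$$

As $\|z\|\geqslant t$, the recorded value is at most $(1+\eta)A'm=A\mu_\delta$. By (4), at least one direction falls in the cap with probability at least $1-\exp(-2)>2/3$.

It remains to count the queries. We have

$$\sin^2\theta=\frac{1-1/A'}{1-\kappa}=\frac{1-1/N}{\lambda},\qquad (1-1/N)^{-(N-1)}\leqslant\exp(1).$$

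So there are at most $9\sqrt N\lambda^{(N-1)/2}$ directions. Each one uses $n+2\leqslant4/\sqrt{\kappa\eta}$ queries. The product of these two bounds is the stated one. □

### 4.4 Proof of Theorem 3

**Lower bound.** We compute

$$1-c(A\kappa)=\frac{\delta\sqrt{1-\kappa}\,(1-1/A)}{\big(\sqrt{1-\kappa}+\sqrt{1/A-\kappa}\big)\big(\rho+(1-\kappa)\delta\big)}\leqslant\frac1\Lambda .$$

Hence $1-c(A\kappa)^2\leqslant2/\Lambda$, and (9) concludes.

**Correctness of Algorithm 2.** Write $d=d(\xi,X^*)\in[3\rho,4\rho]$. Since $b\leqslant d$, every point of the ball in step 3 is at distance at least $(1-\varepsilon)\delta$ from $X^*$. Each recorded value is thus at least $\gamma(z)\geqslant\mu$.

Choose $w$ with $d(w,X^*)=\delta$ and $\gamma(w)=\mu_\delta$, which is possible by compactness. Let $p$ be its projection on $X^*$, and let $v=(w-p)/\delta$. The ray from $p$ in the direction $v$ meets the sampling sphere at $\xi_0=p+t_0v$, with $t_0\geqslant3\rho$.

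Suppose that $\|\xi-\xi_0\|\leqslant\sqrt{\varepsilon\delta\rho}$, which is at most $\rho$. Put $\tau=\langle\xi-p,v\rangle\geqslant2\rho$. The set $X^*$ lies in $\{x:\langle x-p,v\rangle\leqslant0\}$, so $\tau\leqslant d$.

The component of $\xi-w$ along $v$ is $\tau-\delta\geqslant\rho$. Its orthogonal component has norm at most $\sqrt{\varepsilon\delta\rho}$. Therefore

$$\|\xi-w\|\leqslant\tau-\delta+\frac{\varepsilon\delta\rho}{2\rho}\leqslant d-\delta+\frac{\varepsilon\delta}2\leqslant b-(1-\varepsilon)\delta .$$

So the ball of step 3 contains $w$, and $F(z)\leqslant(1+\varepsilon)\mu_\delta\delta^2/2$. The recorded value is then at most

$$\frac{1+\varepsilon}{(1-\varepsilon)^2}\,\mu_\delta\leqslant\frac{\mu_\delta}{1-3\varepsilon}=A\mu_\delta .$$

Define $\theta\in(0,\pi/2)$ by $\sin^2\theta=\varepsilon\delta/(25\rho)=1/(75\Lambda)$. If $\xi$ makes an angle at most $\theta$ with $\xi_0$, then

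$$\|\xi-\xi_0\|\leqslant\frac{4\rho\sin\theta}{\cos(\theta/2)}\leqslant5\rho\sin\theta=\sqrt{\varepsilon\delta\rho}.$$

By (4), some draw has this property with probability greater than $2/3$.

**Cost of a draw.** We use the centre of gravity method [9, Theorem 2.1], which goes back to Levin and Newman [13, 18]. If a convex function has oscillation at most $V$ on a convex body of $\mathbb R^N$, this method minimizes it within $\omega$ using $\mathcal O(N\log(2+V/\omega))$ queries of values and subgradients.

For step 2, consider on $B(0,\rho)$ the function

$$\psi(x)=\frac{2F(x)}{\varepsilon\kappa\delta}+\|x-\xi\| .$$

Its minimum is at most $d$. Writing $s=d(x,X^*)$, we also have

$$\psi(x)\geqslant\frac{s^2}{\varepsilon\delta}+d-s\geqslant d-\frac{\varepsilon\delta}4 .$$

Minimizing $\psi$ within $\varepsilon\delta/4$ and subtracting $\varepsilon\delta/4$ from the value found gives a valid $b$.

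Since $0\leqslant F(x)\leqslant\|x\|^2/2$, both steps 2 and 3 have $V/\omega=\mathcal O(\Lambda^2/\kappa)$. A draw therefore costs $\mathcal O(N\log(2\Lambda/\kappa))$ queries. □

### 4.5 Proof of Theorem 4

**(i)** Assume $x^*=0$ and put $s=c\delta/2$. The left inequality follows from Lemma 2(i).

Choose $w=\delta v$, with $\|v\|=1$ and $\gamma(w)=\mu_\delta$. With probability $\sigma_N(c)$ we have $\langle r_0,v\rangle\geqslant cs$, and we assume this from now on.

Lemma 1(iii) with $u=0$ shows that $\|r_l\|$ is non-increasing. With $u=w$, it gives

$$\langle r_l-r_{l+1},v\rangle\leqslant\frac{\|r_l\|^2-\|r_{l+1}\|^2}{2\delta}+\frac{\delta\mu_\delta}4\,n_l^2 . \tag{10}$$

Let $J\geqslant2$, and split $\{0,\dots,J-1\}$ into stages. For a stage $\{p,\dots,q\}$ of period $n$, Lemma 1(i) gives $D_{p+1}\leqslant\Delta(r_{p+1})\leqslant2s^2/n^2$. By (7) and Lemma 1(ii), for $p<l<q$,

$$D_l\leqslant\frac{2s^2}{n^2}\,3^{-(l-p-1)},\qquad\|r_{l+1}-r_l\|\leqslant\sqrt2\,s\,3^{-(l-p-1)/2}. \tag{11}$$

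Suppose that $\|r_J\|\leqslant cs/8$. We bound the terms of

$$\langle r_0,v\rangle=\langle r_J,v\rangle+\sum_{l<J}\langle r_l-r_{l+1},v\rangle$$

in two different ways. Let $\bar n=n_{J-1}$ and $H=\lceil2\log_3(41/c)\rceil$.

In the stage of period $2^{-i}\bar n$, we use (11) for the indices $p+1+H+2i\leqslant l<q$. Over all stages, these indices contribute at most

$$\frac{\sqrt2\,s}{1-3^{-1/2}}\sum_{i\geqslant0}3^{-H/2-i}\leqslant\frac{cs}8 .$$

For the remaining indices of that stage, of which there are at most $H+2i+2$, we use (10). The terms $\|r_l\|^2-\|r_{l+1}\|^2$ are non-negative and sum to at most $s^2$. Also $\sum_{i\geqslant0}4^{-i}(H+2i+2)\leqslant2(H+2)$. Altogether,

$$cs\leqslant\frac{cs}8+\frac{cs}8+\frac{s^2}{2\delta}+\frac{\delta\mu_\delta}2\,\bar n^2(H+2).$$

Since $s=c\delta/2$, this reads $c^2\leqslant2\mu_\delta\bar n^2(H+2)$. Now $\bar n^2\leqslant4C^2/\bar\mu_J$ and $H+2\leqslant10+2\log(1/c)$. This proves the stated bound for $\bar\mu_J$, and for all later indices by monotonicity.

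It remains to count the iterations needed to reach $\|r_J\|\leqslant cs/8$. Apply (6) with $y=r_l$ and $u=(1-\kappa/2)r_l$. Convexity and (1) give

$$\Delta(r_l^+)\leqslant\Big(1-\frac\kappa2\Big)\Delta(r_l)+\frac{\kappa^2}8\|r_l\|^2\leqslant\Big(1-\frac\kappa4\Big)\Delta(r_l).$$

Hence $D_l\geqslant\kappa^2\|r_l\|^2/8$. Comparing with (11), we see that each stage contains $\mathcal O(\log\frac2{c\kappa})$ runs as long as $\|r_l\|>cs/8$. By Lemma 2, the periods of the stages sum to at most $4C\kappa^{-1/2}$. The iteration bound follows.

**(ii)** Take $F=F_v$ from Proposition 1, with $\rho=0$, $a=A\kappa$ and any fixed $v$. On $G=\frac a2\|\cdot\|^2$, all the points visited by the scheme lie on the line $\mathbb Re$, and $\bar\mu_j\geqslant a$ for all $j$.

If $|\langle e,v\rangle|\leqslant c(a)$, then $F_v$ and $G$ have the same values and gradients on this line, so the two runs coincide. Since $c(a)^2\geqslant1/A-\kappa\geqslant1/(2A)$, inequality (4) shows that the opposite event has probability at most

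$$(1-c(a)^2)^{(N-1)/2}\leqslant\exp\Big(-\frac{N-1}{4A}\Big). \qquad\square$$

### 4.6 Proof of Proposition 1

Let $w=(\rho+\delta)v$ and

$$P(x)=\frac{\kappa\delta^2}2+\kappa\delta\langle v,x-w\rangle+\frac12\|x-w\|^2 .$$

Define $F_v$ as the largest closed convex minorant of $\min(G,P)$. Denoting Fenchel conjugates by $\sharp$, we have $F_v^\sharp=\max(G^\sharp,P^\sharp)$, where

$$G^\sharp(y)=\rho\|y\|+\frac{\|y\|^2}{2a},\qquad P^\sharp(y)=\frac{\|y\|^2}2+\big(\rho+(1-\kappa)\delta\big)\langle y,v\rangle-\frac{\kappa(1-\kappa)\delta^2}2 .$$

Both functions are $1$-strongly convex, and so is their maximum. Thus $F_v$ has a $1$-Lipschitz gradient.

The convex function $G_0=\frac\kappa2d(\cdot,B(0,\rho))^2$ has a $1$-Lipschitz gradient. At $w$, it has the same value and gradient as $P$. Hence $G_0\leqslant P$, and therefore $G_0\leqslant F_v\leqslant G$. Moreover $F_v(w)\leqslant P(w)=G_0(w)$. It follows that $X^*=B(0,\rho)$, that $F_v^*=0$, and that $\mu=\mu_\delta=\kappa$.

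Now let $\langle x,v\rangle\leqslant c(a)\|x\|$ and $y=\nabla G(x)$. The vector $y$ is a non-negative multiple of $x$, so $\langle y,v\rangle\leqslant c(a)\|y\|$. By the inequality of arithmetic and geometric means,

$$\frac{1/a-1}2\|y\|^2+\frac{\kappa(1-\kappa)\delta^2}2\geqslant\delta\sqrt{(1-\kappa)(\kappa/a-\kappa)}\,\|y\| .$$

By the definition of $c(a)$, this gives $G^\sharp(y)\geqslant P^\sharp(y)$. Consequently

$$F_v(x)\geqslant\langle y,x\rangle-G^\sharp(y)=G(x).$$

The differentiable function $G-F_v\geqslant0$ thus vanishes at $x$, and so does its gradient. □

### 4.7 Proof of Lemma 1

Let $\beta_k=\frac{k-1}{k+2}$, $d_0=\|x_0-z\|$ and $d_k=\|x_k-x_{k-1}\|$. Inequality (6) gives

$$F(x_0)+\tfrac12d_0^2\leqslant F(z),\qquad F(x_1)+\tfrac12d_1^2\leqslant F(x_0),$$

$$F(x_{k+1})+\tfrac12d_{k+1}^2\leqslant F(x_k)+\tfrac12\beta_k^2d_k^2\quad(k\geqslant1).$$

These inequalities imply the second part of (i). Summing them and using $1-\beta_k^2\geqslant\frac3{k+2}$, we get

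$$d_0^2+\sum_{k=1}^n\frac3{k+2}\,d_k^2\leqslant2\big(F(z)-F(z')\big).$$

By Cauchy–Schwarz,

$$\|z'-z\|^2\leqslant\frac{(n+2)(n+3)}3\big(F(z)-F(z')\big),$$

which gives (ii).

Next, let $t_k=\frac{k+1}2$, $v_0=x_0$ and $v_k=x_{k-1}+t_k(x_k-x_{k-1})$. Then

$$y_{k-1}=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{v_{k-1}}{t_k},\qquad x_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{v_k}{t_k}.$$

Apply (6) at $y_{k-1}$ with the comparison point $(1-1/t_k)x_{k-1}+u/t_k$. Convexity yields

$$t_k^2\Delta(x_k)+\tfrac12\|v_k-u\|^2\leqslant(t_k^2-t_k)\Delta(x_{k-1})+t_k\Delta(u)+\tfrac12\|v_{k-1}-u\|^2 .$$

We have $t_1=1$ and $t_k^2-t_k\leqslant t_{k-1}^2$. Also $\|x_0-u\|^2\leqslant\|z-u\|^2+2\Delta(u)$, by (6). Summing, we obtain

$$2t_k^2\Delta(x_k)+\|v_k-u\|^2\leqslant\|z-u\|^2+\Big(2+\frac{k(k+3)}2\Big)\Delta(u).$$

Taking $u\in X^*$ gives the first part of (i). Finally, $x_n$ is a convex combination of $v_1,\dots,v_n$, and $2+n(n+3)/2\leqslant n^2$ for $n\geqslant4$. This gives (iii). □

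### 4.8 Proof of Lemma 2

By Lemma 1(i), the values $F(r_j)$ are non-increasing. When its denominator is nonzero, the quotient of function values in (3) equals

$$1+\frac{D_{i-1}}{F(r_i)-F(r_j)} .$$

It is non-increasing in $j$, and it is at least $\Delta(r_{i-1})/\Delta(r_i)$. By Lemma 1(i), the $i$-th term of the minimum in (3) is therefore at least $\gamma(r_{i-1})$. This proves (i).

The initial period lies between $8$ and $2C$. A period created by doubling at index $i\leqslant j$ is at most $2C/\sqrt{\tilde\mu_i}\leqslant2C/\sqrt{\bar\mu_j}$. This proves (ii).

For (iii), let $n$ be the common period, and assume $D_l>0$, since otherwise there is nothing to prove. No doubling occurs at index $l+1$. Taking $i=l$ in (3), we get

$$C^2<n^2\tilde\mu_{l+1}\leqslant4\Big(1+\frac{D_{l-1}}{D_l}\Big).$$

Since $C>4$, it follows that $D_l\leqslant D_{l-1}/3$. □
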